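# ONLINE MAXIMUM-LIKELIHOOD POSITRON EMISSION TOMOGRAPHY BY NESTED HALVING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of keeping the maximum-likelihood image in positron emission tomography (PET) up to date as the data change. Consider a fixed scanner with $d$ voxels and any sequence of $N$ insertions and deletions of detected events, chosen independently of the algorithm's random bits. We propose an algorithm that, with high probability, outputs after every update an image whose total, unnormalized negative log-likelihood is within $\varepsilon\le1$ of the minimum. It uses $\tilde O((d/\varepsilon)^{2.38})$ amortized arithmetic operations per update, where $\tilde O$ hides powers of $\log(Nd/\varepsilon)$. No statistical or conditioning assumption is needed. For $\varepsilon=d^{-a}$, a higher-order version uses $\tilde O(d^{2.38(1+\sqrt a)})$ operations per update. Under the orthogonal vectors hypothesis, we prove that the exponent must be $\Omega(\sqrt a)$ for large $a$, even without deletions. The algorithm also maintains the best constant rebalanced portfolio.

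***Index Terms***— Positron emission tomography, recursive maximum likelihood, dynamic algorithms, portfolio selection, fine-grained complexity.

## 1. INTRODUCTION

In positron emission tomography (PET), a scanner records a long list of photon coincidences, called events. An image with $d$ voxels is then estimated by maximizing a Poisson likelihood. The list keeps changing: events arrive throughout the scan, and they leave when a time window slides or when data are held out.

Li [1] used online portfolio selection to derive Stochastic Soft-Bayes, whose iterations cost $O(d)$ however long the list is. Its guarantee concerns a normalized objective, and [1] asks for a guarantee on the original negative log-likelihood. The two errors differ by a factor equal to the number $Y$ of events (Section 3). After $T$ iterations, the bound of [1] therefore becomes $O(Y\sqrt{d\log d/T})$. Likelihood ratios are read on a scale of order one. To reach that scale, the bound asks for about $dY^2$ iterations, for a single image.

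Can we keep the maximum-likelihood image itself up to date, at a cost per event that does not grow with the list? For unconstrained Gaussian linear models, recursive least squares does this, because $O(d^2)$ sums summarize the data. The Poisson likelihood has no such summary, and its curvature is unbounded.

We show that the answer is nevertheless yes, up to logarithmic factors. For a fixed scanner and any sequence of $N$ insertions and deletions fixed in advance, we obtain the following.

- With high probability, the original negative log-likelihood is kept within $\varepsilon$ of its minimum after every update, using $\tilde O((d/\varepsilon)^{2.38})$ amortized operations per update.
- For $\varepsilon=d^{-a}$, the cost is at most $\tilde O(d^{2.38(1+\sqrt a)})$.
- Under the orthogonal vectors hypothesis, any algorithm whose cost is polylogarithmic in $N$ needs an exponent $\Omega(\sqrt a)$ for large $a$. The square root is thus the correct order.

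The upper bounds follow from a general reduction. It allows any convex penalty and constraint, and any bounded generalized linear losses that satisfy a higher-order form of self-concordance.

The idea is that $2^j$ updates change log-likelihood ratios by only about $2^j$. During these updates the optimum stays in a small level set, where about $2^jd$ weighted events can stand in for the whole list. We keep one such summary for every $j$, and rebuild it from the next larger one every $2^j$ updates. Every scale then has about the same amortized cost.

Our concern is worst-case complexity. We count exact arithmetic operations, and the algorithm stores all current events.

## 2. RELATED WORK

Expectation maximization [2] and other batch methods read the whole list in every iteration. Stochastic dual averaging [3] avoids this, but its bound for a total error of order one is $\tilde O(d^2Y^2)$ time, as for Stochastic Soft-Bayes. Online portfolio selection admits logarithmic regret [4], recently with time per round independent of the horizon [5]. A regret bound controls the cumulative loss of past predictions. It does not make the current iterate a near-minimizer for the current data.

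Maintaining a minimizer is well understood for least squares [6]. For smooth, strongly convex losses and insertions only, Mavrothalassitis et al. [7] reach normalized error $\eta$ with about $\eta^{-1/3}$ gradients per update. This is $N^{1/3}$ for a total error of order one. Newton updates for deletions [8] assume strong convexity and a Lipschitz Hessian. Online sampling with polylogarithmic cost [9] assumes smoothness, concentration, and slow drift. For PET with arbitrary data, we know of no earlier bound per update that is polynomial in $d$ and polylogarithmic in $N$. Note that one small summary cannot approximate the likelihood everywhere in identity-link Poisson regression [10].

Several of our ingredients are known. Repeated halving, and the reweighting of a few rows to make all leverage scores small, are due to Cohen et al. [11]. Chains of subsamples appear in dynamic graph sparsification [12], and dyadic rebuilding goes back to Bentley and Saxe [13]. Taylor polynomials serve as control variates in [14, 15]. Sparsified Bregman divergences are used for batch regression in [16]. Conditional lower bounds that match polynomial approximation are known for kernel computations [17]. What we add is an argument that nested local summaries remain valid while the optimum moves and events disappear, together with a hardness construction for PET.

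## 3. EQUIVALENT FORMULATION OF ONLINE PET

Throughout, $d,N\ge2$ and $0<\varepsilon\le1$. We write $\|v\|_H^2=v^\top Hv$, and $\pm M\preceq H$ means that both inequalities hold.

Each detector bin has a measurement vector in $\mathbb R_+^d$. The sum $s$ of these vectors is known and has positive entries. An event $i$ comes with the nonzero vector $a_i$ of its bin, and a bin with count $y$ contributes $y$ events. Let $A_0=\emptyset$, and let $A_t$ arise from $A_{t-1}$ by inserting one new event or deleting one. Up to a constant, the negative log-likelihood is

$$L_t(x)=\langle s,x\rangle-\sum_{i\in A_t}\log\langle a_i,x\rangle,\qquad x\in\mathbb R_+^d .$$

*Online PET with accuracy $\varepsilon$* asks us, given $N$, to output after each update $t\le N$ an image $x_t$ with $L_t(x_t)-\min L_t\le\varepsilon$.

We pass to the probability simplex $\Delta$ as in [18, 1]. Let $b_i$ be the entrywise quotient $a_i/s$, rescaled so that $\|b_i\|_1=1$. Substitute $x=rz/s$ with $r\ge0$ and $z\in\Delta$, and put $Y=|A_t|$. Up to a constant, $L_t(x)$ equals $r-Y\log r-\sum_i\log\langle b_i,z\rangle$. The best $r$ is $Y$, so

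$$L_t(Yz/s)-\min L_t=\max_{z'\in\Delta}\sum_{i\in A_t}\log\frac{\langle b_i,z'\rangle}{\langle b_i,z\rangle}. \tag{1}$$

The right-hand side is $Y$ times the error bounded in [1]. If the $b_i$ are price relatives, it is the logarithm of the wealth ratio between the best constant rebalanced portfolio and $z$. Multiplying $s$ by an acquisition time only rescales the image.

We will solve the more general problem of minimizing

$$R(z)+\sum_{i\in A_t}f_i(z)\quad\text{over }z\in\mathcal Z,\qquad f_i(z)=\varphi_i(\langle b_i,z\rangle), \tag{2}$$

after every update.

**Assumption 1.** *The set $\mathcal Z$ is a compact convex subset of the Euclidean unit ball in $\mathbb R^d$, and $R$ is continuous and convex on it. On the interval $\{\langle b_i,z\rangle:z\in\mathcal Z\}$, the function $\varphi_i$ is smooth, $\varphi_i''>0$, and*

$$|\varphi_i^{(q)}|\le(q-1)!\,(\varphi_i'')^{q/2},\qquad q\ge3. \tag{3}$$

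*Each derivative can be evaluated at unit cost. A number $\Lambda\ge10\log(Nd/\varepsilon)$ is known such that $|f_i(z)-f_i(z')|\le\Lambda$ and $\nabla^2f_i(z)\preceq e^\Lambda I$ for all $z,z'\in\mathcal Z$.*

The notation $\tilde O$ hides an absolute constant and a fixed power of $\Lambda$.

For PET, take $R=0$ and $\varphi_i=-\log$, which satisfies (3) with equality. Put $\beta=\varepsilon/(4N)$ and $\mathcal Z=(1-\beta)\Delta+(\beta/d)\mathbf 1$. Restricting to $\mathcal Z$ raises the minimum by at most $-N\log(1-\beta)\le\varepsilon/2$. On $\mathcal Z$ we have $\beta/d\le\langle b_i,z\rangle\le1$. Hence it suffices to solve (2) with accuracy $\varepsilon/2$, and we may take $\Lambda=O(\log(Nd/\varepsilon))$.

The same shrinking argument applies to density matrices in quantum state tomography. Also, if $\varphi''\ge m>0$ and $|\varphi^{(q)}|\le M(q-1)!$, then $\max\{1/m,M^2/m^3\}\varphi$ satisfies (3). This covers logistic and exponential losses with bounded margins.

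## 4. HALVING A WEIGHTED SET OF EVENTS

We use two known results.

**Fact 1 (Leverage scores; see [11]).** *Let $H=\delta I+\sum_{i=1}^Mv_iv_i^\top$, with $v_i\in\mathbb R^d$ and $\delta>0$. With failure probability at most $p$, one can compute for every $i$ a number between $\|v_i\|_{H^{-1}}^2$ and twice that value, in $(Md+d^{2.38})\operatorname{polylog}(Md/p)$ operations.*

**Fact 2 ([19, Theorem 4.1.1]).** *Let $B_i$ be fixed $d_1\times d_2$ matrices, and let $\sigma_i$ be independent uniform signs. If $\|\sum B_iB_i^\top\|$ and $\|\sum B_i^\top B_i\|$ are at most $V$, then*
$$\mathsf P\Big(\Big\|\sum\sigma_iB_i\Big\|\ge r\Big)\le(d_1+d_2)e^{-r^2/(2V)}.$$

Let $D$ be a set of events with weights $w_i\ge1$. Fix a center $u\in\mathcal Z$ and numbers $\alpha,\delta>0$. Put

$$c_i=\sqrt{\varphi_i''(\langle b_i,u\rangle)}\;b_i,\qquad\tau_i=\langle c_i,z-u\rangle .$$

Then $f_i(z)=\psi_i(\tau_i)$, where $\psi_i$ satisfies (3) and $\psi_i''(0)=1$. The case $q=3$ of (3) says that $(\psi_i'')^{-1/2}$ is 1-Lipschitz. Thus

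$$(1+|\tau|)^{-2}\le\psi_i''(\tau)\le(1-|\tau|)^{-2}, \tag{4}$$

where the upper bound requires $|\tau|<1$.

The first lemma is a fast variant of the reweighting in [11].

**Lemma 1.** *Let $T\ge0$ be an integer with $w_i\|c_i\|_2^2\le2^T\alpha\delta$ for all $i$. With $T$ successful calls to Fact 1, one can find $\lambda_i\in(0,1]$ such that*

$$H=\delta I+\sum_{i\in D}\lambda_iw_ic_ic_i^\top\quad\text{satisfies}\quad\lambda_iw_i\|c_i\|_{H^{-1}}^2\le\alpha\ \text{ for all }i, \tag{5}$$

*and at most $4dT/\alpha$ of the $\lambda_i$ differ from 1.*

*Proof.* Call $\lambda_iw_i\|c_i\|_{H^{-1}}^2$ the score of $i$. Start with all events active and $\lambda_i=2^{-T}$. Then (5) holds, since $H\succeq\delta I$. In each of $T$ rounds, estimate the scores and permanently deactivate the events whose estimates exceed $\alpha/2$. Then double $\lambda_i$ for the remaining active events.

The matrix $H$ only grows, so (5) persists. The scores sum to at most $d$, and an event has score above $\alpha/4$ when it is deactivated. Each round therefore deactivates at most $4d/\alpha$ events. □

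Call an event *light* if $\lambda_i=1$. Fix an integer $k\ge1$, and let $p_i$ be the Taylor polynomial of $f_i$ of degree $k$ at $u$. The procedure $\mathrm{Halve}(D,u,\alpha)$ does the following.

1. Run Lemma 1, with total failure probability at most $e^{-\Lambda}$.
2. Draw an independent uniform sign $\sigma_i$ for each light event.
3. Copy $D$, replace each light weight by $(1+\sigma_i)w_i$, and discard events of weight zero.
4. Return the copy and the polynomial $\sum_{i\text{ light}}\sigma_iw_ip_i$.

Near $u$, the polynomial compensates for the change of weights.

**Lemma 2.** *Assume (5), and let $\sqrt{2\alpha\Lambda}\le\theta\le1/16$. Before the signs are drawn, fix a set $\mathcal I$ of light events and a point $z^\star\in\mathcal Z$. Define*

$$G=\sum_{i\in\mathcal I}\sigma_iw_if_i,\quad P=\sum_{i\in\mathcal I}\sigma_iw_ip_i,\quad\mathcal E=\{z\in\mathcal Z:\alpha\|z-u\|_H^2\le\theta^2\}.$$

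*With probability at least $1-4de^{-\Lambda}$, both of the following hold.*

*(i) On $\mathcal E$, we have $\pm\nabla^2G\preceq4\theta H$ and $\pm\nabla^2P\preceq4\theta H$.*

*(ii) If $z^\star\in\mathcal E$, then $\|\nabla G(z^\star)-\nabla P(z^\star)\|_{H^{-1}}\le\sqrt{2\Lambda}\,(2\theta)^k$.*

*Proof.* Let $z\in\mathcal E$ and $i\in\mathcal I$. Since $\lambda_i=1\le w_i$, (5) gives $|\tau_i|\le\theta$. Write $p_i(z)=\pi_i(\tau_i)$. By (3) and (4),

$$|\psi_i''(\tau_i)-1|\le3\theta,\qquad|\pi_i''(\tau_i)-\pi_i''(0)|\le\sum_{q\ge3}(q-1)\theta^{q-2}\le3\theta. \tag{6}$$

Here $\pi_i''(0)$ is 0 for all $i$ if $k=1$, and 1 for all $i$ otherwise.

Apply Fact 2 to $B_i=w_iH^{-1/2}c_ic_i^\top H^{-1/2}$. We have $\sum B_i\preceq I$ and $B_i^2\preceq\alpha B_i$, so $V=\alpha$ is admissible. Except with probability $2de^{-\Lambda}$, we get $\pm\sum\sigma_iw_ic_ic_i^\top\preceq\theta H$. Together with (6) and $\sum_{\mathcal I}w_ic_ic_i^\top\preceq H$, this proves (i).

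For (ii), take $z=z^\star$. Taylor's theorem, (3), and (4) give

$$|\psi_i'(\tau_i)-\pi_i'(\tau_i)|\le(1-\theta)^{-k-1}|\tau_i|^k\le(2|\tau_i|)^k .$$

The vectors $B_i=w_i(\psi_i'(\tau_i)-\pi_i'(\tau_i))H^{-1/2}c_i$ therefore satisfy

$$\sum_i\|B_i\|_2^2\le\alpha\,4^k\theta^{2k-2}\sum_iw_i\tau_i^2\le(2\theta)^{2k}.$$

By Fact 2, (ii) fails with probability at most $(d+1)e^{-\Lambda}$. □

## 5. PET BY NESTED HALVING

Set

$$\delta=\frac\varepsilon8,\quad J=\lceil\log_2N\rceil,\quad\theta=\frac{\delta^{1/(2k)}}{128J\sqrt\Lambda},\quad\Gamma_j=2^{j+1}\Lambda,\quad\alpha_j=\frac{\theta^2}{48\Gamma_j}.$$

The algorithm keeps weighted sets $D_0,\dots,D_J$ and polynomials $P_0,\dots,P_{J-1}$. The top set $D_J$ holds all current events with weight 1. Optimization is done only on the bottom set. To *solve the small problem* with a vector $g$ is to minimize, with error at most $\delta/2$,

$$R(z)-\langle g,z\rangle+\sum_{i\in D_0}w_if_i(z)\quad\text{over }z\in\mathcal Z. \tag{7}$$

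---

**Algorithm 1** Nested Halving

Set all $D_j=\emptyset$ and all $P_j=0$. Let $z_0$ solve the small problem with $g=0$.

**for** $t=1,\dots,N$ **do**

1. If the update is an insertion, add the event to every $D_j$ with weight 1. If it is a deletion, remove the event from every $D_j$ and its term from every $P_j$, wherever present.
2. Set $v=z_{t-1}$. Repeat $\lceil\log_2(2\Lambda/\delta)\rceil$ times: replace $v$ by a solution of the small problem with $g=\sum_j\nabla P_j(v)$.
3. Output $z_t=v$.
4. For $j=J-1,\dots,0$, if $2^j$ divides $t$, set $(D_j,P_j)=\mathrm{Halve}(D_{j+1},z_t,\alpha_j)$.

**end for**

---

**Theorem 1.** *Let Assumption 1 hold. Fix $k\ge1$ and any sequence of $N$ updates. With probability at least $1-1/(2N)$, every $z_t$ minimizes (2) up to error $\varepsilon$, and each update costs*

- *$O(\log(\Lambda/\varepsilon))$ small problems, each with $\tilde O(d\varepsilon^{-1/k})$ events, and*
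- *$\tilde O(d^{k+1}\varepsilon^{-1/k}+d^{2.38})$ further operations, amortized.*

**Theorem 2.** *Fix a scanner, any sequence of $N$ updates, and $k\ge1$. With probability at least $1-1/N$, online PET with accuracy $\varepsilon$ can be solved in*

$$\tilde O\big(d^{k+1}\varepsilon^{-1/k}+(d\varepsilon^{-1/k})^{2.38}\big)$$

*amortized operations per update. In particular, $\tilde O((d/\varepsilon)^{2.38})$ operations suffice. If $\varepsilon=d^{-a}$, then $\tilde O(d^{2.38(1+\sqrt a)})$ operations suffice.*

By (1), the same bounds hold for maintaining a constant rebalanced portfolio whose wealth, over a changing set of days, is within a factor $e^\varepsilon$ of the best.

## 6. ANALYSIS

### 6.1. Notation and the good event

Fix $t$, and consider the state after Step 1. Level $j<J$ was last built at most $2^j$ updates ago. Let $u_j$, $H_j$, and $\mathcal E_j$ be the center, the matrix (5), and the region in Lemma 2 for that call of Halve. We regard the initialization as a call on empty sets with center $z_0$. Define

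$$F_j(z)=\frac\delta2\|z\|_2^2+\sum_{i\in D_j}w_if_i(z),\qquad F=F_J,\qquad\Phi=F+R,$$

where each sum uses the weights of its own level. The quadratic term appears only in the analysis, and it lies in $[0,\delta/2]$. Let $z^\star$ minimize $\Phi$ on $\mathcal Z$, and put

$$e(z)=\Phi(z)-\Phi(z^\star),\qquad\mathcal S_j=\{z\in\mathcal Z:e(z)\le\Gamma_j\}.$$

The sets $\mathcal S_j$ are convex and increase with $j$.

Level $j$ is rebuilt whenever level $j+1$ is, and an insertion adds the same term to both. Hence $F_j-F_{j+1}$ and $P_j$ are the functions $G$ and $P$ of Lemma 2, with $\mathcal I$ the light events not deleted by time $t$.

The update sequence is fixed. So $\mathcal I$ and $z^\star$ are determined before the signs of that call are drawn. Also, $\theta^2/\alpha_j\ge2\Lambda$. Lemma 2 thus applies conditionally on the past.

We work on the following good event:

- Every run of Lemma 1 succeeds.
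- The conclusions of Lemma 2 hold for every $t$ and $j$.
- Every call of Halve with $n$ light events keeps at most $(1+1/J)n/2+J\Lambda$ of them.

By Hoeffding's inequality, the last condition fails for a given call with probability at most $e^{-\Lambda}$. The total failure probability is at most $5dNJe^{-\Lambda}\le1/(2N)$.

We prove by induction on $t$ that the output has $e(z_t)\le7\delta$ at time $t$. This is true for $t=0$. One update changes any difference $\Phi(z)-\Phi(z')$ by at most $\Lambda$. Since $u_j$ is an earlier output, the induction hypothesis gives $e(u_j)\le1+2^j\Lambda$. Thus $u_j\in\mathcal S_j$. In particular, $z_{t-1}=u_0\in\mathcal S_0$.

### 6.2. The summaries remain valid

**Lemma 3.** *For every $j<J$, we have $\mathcal S_j\subseteq\mathcal E_j$. Moreover, on $\mathcal S_j$,*

$$H_j\preceq6\nabla^2F,\qquad\pm(\nabla^2F_j-\nabla^2F)\preceq\frac{J-j}{5J}\nabla^2F. \tag{8}$$

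*Proof.* We use downward induction on $j$. The second inequality is trivial for $j=J$. Suppose it holds for $j+1$, and let $z\in\mathcal S_j$. Define $c_i$ and $\tau_i$ with center $u_j$. Since $u_j,z\in\mathcal S_j$,

$$\frac{\Phi(u_j)+\Phi(z)}2-\Phi\Big(\frac{u_j+z}2\Big)\le\Gamma_j. \tag{9}$$

Every convex summand of $\Phi$ contributes a nonnegative amount to the left side. By (4), a current event with $|\tau_i|>1$ contributes at least

$$\frac12\int_0^1\frac{\min\{r,1-r\}}{(1+r)^2}\,dr\ge\frac1{32}.$$

There are therefore at most $32\Gamma_j$ such events. At most $2^j$ of the events that define $H_j$ have been deleted. Call the events of these two kinds bad.

By (5), each bad event contributes at most $\alpha_jH_j$ to $H_j$. Every other event that defines $H_j$ is still in $D_{j+1}$, and it has $\psi_i''(\tau_i)\ge1/4$. Hence

$$\nabla^2F_{j+1}(z)\succeq\tfrac14(1-33\Gamma_j\alpha_j)H_j\succeq\tfrac15H_j .$$

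The induction hypothesis gives $\nabla^2F_{j+1}(z)\preceq\frac65\nabla^2F(z)$. This proves the first inequality of (8) throughout $\mathcal S_j$.

That inequality holds along the segment $[u_j,z]$. So the left side of (9) is at least $\|z-u_j\|_{H_j}^2/48$. It follows that $\|z-u_j\|_{H_j}^2\le48\Gamma_j=\theta^2/\alpha_j$, which means $z\in\mathcal E_j$.

Lemma 2(i) now gives, at $z$,

$$\pm(\nabla^2F_j-\nabla^2F_{j+1})\preceq4\theta H_j\preceq24\theta\,\nabla^2F\preceq\frac1{5J}\nabla^2F .$$

This completes the induction. □

### 6.3. Each small problem halves the error

**Lemma 4.** *Let $v\in\mathcal S_0$, and let $v'$ solve the small problem with $g=\sum_j\nabla P_j(v)$. Then $v'\in\mathcal S_0$ and $e(v')\le3\delta+e(v)/2$.*

*Proof.* For $z\in\mathcal S_0$, put $\mathcal D(z)=F(z)-F(z^\star)-\langle\nabla F(z^\star),z-z^\star\rangle$. The optimality of $z^\star$ and (8) give, for every $j<J$,

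$$e(z)\ge\mathcal D(z)\ge\tfrac1{12}\|z-z^\star\|_{H_j}^2. \tag{10}$$

Let $\Psi=F_0+R-\langle g,\cdot\rangle$. Then $E=\Psi-\Phi$ is smooth, and $\nabla E(z^\star)=\sum_jg_j$, where

$$g_j=\nabla(F_j-F_{j+1}-P_j)(z^\star)+\nabla P_j(z^\star)-\nabla P_j(v).$$

By Lemma 3, the segment $[v,z^\star]$ lies in every $\mathcal E_j$. Lemma 2 and (10) yield

$$\|g_j\|_{H_j^{-1}}\le\gamma:=\sqrt{2\Lambda}\,(2\theta)^k+4\theta\sqrt{12e(v)} .$$

Our choice of $\theta$ ensures that

$$20J^2\gamma^2\le80J^2\Lambda(2\theta)^{2k}+7680J^2\theta^2e(v)\le\delta+e(v)/2 .$$

By (8), $\nabla^2E\succeq-\frac15\nabla^2F$ on $\mathcal S_0$. For $z\in\mathcal S_0$, we conclude that

$$\begin{aligned}\Psi(z)-\Psi(z^\star)&\ge e(z)-\tfrac15\mathcal D(z)-\gamma\sum_j\|z-z^\star\|_{H_j}\\&\ge\tfrac45e(z)-J\gamma\sqrt{12e(z)}\ \ge\ \tfrac12e(z)-10J^2\gamma^2 .\end{aligned}$$

Thus any $z\in\mathcal S_0$ with $\Psi(z)\le\Psi(z^\star)+\delta$ satisfies $e(z)\le3\delta+e(v)/2<\Gamma_0$.

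The point $v'$ satisfies $\Psi(v')\le\Psi(z^\star)+\delta$. Since $\Psi$ is convex, so does the whole segment $[z^\star,v']$. If $v'$ were outside $\mathcal S_0$, this segment would contain a point with $e(z)=\Gamma_0$, which we have just excluded. Hence $v'\in\mathcal S_0$, and the bound applies to it. □

### 6.4. Proof of Theorem 1

Step 2 starts with $e(v)\le2\Lambda$. By Lemma 4, it ends with $e(z_t)\le6\delta+\delta$. This closes the induction on $t$. Removing the quadratic term costs at most $\delta/2$, so the error in (2) is below $\varepsilon$.

It remains to count operations. All weights are at most $2^J\le2N$, and $\|c_i\|_2^2\le e^\Lambda$. So $T=O(\Lambda)$ suffices in Lemma 1. A call at level $j$ then has $\tilde O(2^jd\varepsilon^{-1/k})$ events that are not light. At most $2^j$ events are inserted between two such calls. The largest size $M_j$ ever reached by $D_j$ therefore obeys

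$$M_j\le\tfrac12(1+1/J)M_{j+1}+\tilde O(2^jd\varepsilon^{-1/k}),\qquad M_J\le2^J .$$

Since $(1+1/J)^J<3$, we get $M_j=\tilde O(2^jd\varepsilon^{-1/k})$. The case $j=0$ bounds the size of the small problems.

Store $P_j$ as $k$ symmetric tensors in the variable $z-u_j$, omitting the constant term. Keep the sign and weight of each of its terms in a dictionary. Adding a term, removing a term, or evaluating the gradient then takes $\tilde O(d^k)$ operations. Rebuilding level $j$ takes $\tilde O((M_{j+1}+1)d^k+d^{2.38})$ operations, once every $2^j$ updates. Summing over $j$ gives the claim. □

### 6.5. Proof of Theorem 2

**Fact 3 ([20, Theorems 1.1 and 4.2]).** *Consider minimizing $\langle c,\xi\rangle$ subject to $B\xi=b$ and $\xi\in\prod_iK_i\subset\mathbb R^m$, where $B$ has full row rank. Suppose each $K_i$ is compact, convex, and of constant dimension, and is given with an explicit $O(1)$-self-concordant barrier and its minimizer. Suppose $\|\xi\|_2\le\rho$ on $\prod_iK_i$. For $\zeta\in(0,1)$, a randomized algorithm finds $\xi\in\prod_iK_i$ with objective value at most $\zeta\rho\|c\|_2$ above the optimum and with*
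$$\|B\xi-b\|_1\le3\zeta\Big(\rho\sum_{i,j}|B_{ij}|+\|b\|_1\Big).$$
*Its expected time is $m^{2.38}\operatorname{polylog}(m/\zeta)$.*

Apply Theorem 1 to the PET instance of Section 3. To put (7) in the form of Fact 3, let each entry of $z$ range over $[\beta/d,1]$, with the usual logarithmic barrier. For each event in $D_0$, introduce a pair $(r_i,q_i)$ in

$$K=\{(r,q):0<r\le\bar r,\ -\log r\le q\le2\Lambda\},\qquad\bar r=1+\frac\Lambda{1+\Lambda}.$$

The standard barrier $-\log(q+\log r)-\log r-\log(2\Lambda-q)-\log(\bar r-r)$ has minimizer $(1,\Lambda)$. Minimize $\sum_iw_iq_i-\langle g,z\rangle$ subject to $\langle\mathbf 1,z\rangle=1$ and $r_i=\langle b_i,z\rangle$.

On the good event, every Taylor polynomial is evaluated at $|\tau_i|\le\theta$, where $|\pi_i'|\le2$. Hence $\|g\|_2$ is at most $e^{O(\Lambda)}$. The same bound holds for the other coefficients and for the Lipschitz constant of the logarithm on the relevant range. We take $\zeta=e^{-C\Lambda}$ with a large absolute constant $C$, and project the resulting $z$ onto $\mathcal Z$. This solves the small problem in $\tilde O((M_0+d)^{2.38})$ operations. Keeping the best of $O(\Lambda)$ time-limited runs makes the total failure probability of all solver calls at most $1/(2N)$.

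The general bound now follows from Theorem 1 and (1). For the two special cases, take $k=1$ and $k=\max\{1,\lceil\sqrt a\,\rceil\}$, respectively. □

## 7. THE PRICE OF ACCURACY

Batch interior-point methods depend on $\varepsilon$ only through $\log(1/\varepsilon)$. We now show that, under a standard hypothesis, this dependence cannot be combined with a cost per event polynomial in $d$ and $\log N$.

In the *orthogonal vectors problem*, we are given two sets of $n$ vectors in $\{0,1\}^{c\log_2n}$. We must decide whether a vector of the first set is orthogonal to a vector of the second. The orthogonal vectors hypothesis states that for every $\eta>0$ there is an integer $c$ for which no bounded-error randomized algorithm runs in time $O(n^{2-\eta})$. On the word RAM, it follows from the randomized strong exponential time hypothesis [21]. Our reduction applies on the word RAM or with real arithmetic, provided the hypothesis is assumed in the same model.

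**Theorem 3.** *Assume the orthogonal vectors hypothesis. There is $c_0>0$ such that, for every sufficiently large constant $a$, no algorithm solves online PET with accuracy $d^{-a}$ and success probability $2/3$ in amortized time $O(d^{c_0\sqrt a}N^{0.1})$. This holds even if there are no deletions and the whole sequence is revealed in advance.*

*Proof.* Let $c$ correspond to $\eta=1/2$, and put $k=\lfloor\sqrt{ac}/4\rfloor$. For large $a$, we have $k\ge20c$ and $k\ge\sqrt{ac}/5$. We take $n$ large in terms of $k$.

*Encoding.* Split the coordinates into $k$ blocks of length $\lceil(c/k)\log_2n\rceil$, padding with zeros. Let $V$ be the set of pairs consisting of a block and a binary pattern on it. A vector of the first set defines the set $S\subset V$ of its own $k$ patterns. A vector of the second set defines the set $U\subseteq V$ of all patterns orthogonal to its corresponding blocks. The two vectors are orthogonal exactly when $S\subseteq U$.

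The voxels are $(j,+)$ and $(j,-)$ for $j\in V\cup\{0\}$. Thus $n^{c/k}\le d\le6kn^{c/k}$. The scanner has one bin for each nonzero binary vector, scaled by $2^{1-d}$, so that $s=\mathbf 1$. Scaling changes $L_t$ only by a constant, so we describe each event by its support. Insert the following events.

1. Insert one singleton event at every voxel.
2. For every $S$ and every $\sigma\in\{\pm1\}^{S\cup\{0\}}$ with product $+1$, insert the event with support $\{(j,\sigma_j):j\in S\cup\{0\}\}$.
3. For each $U$ in turn, insert a singleton at $(j,+)$ for every $j\in U$, and *read the image*. Then insert a singleton at $(j,-)$ for every $j\in U$.

There are at most $d+2^kn+nd\le N:=\lfloor n^{1.1}\rfloor$ updates.

Fix $U$, and let $L$ be the negative log-likelihood when its image is read. Write the entries of $x$ at $(j,\pm)$ as $m_j\pm h_j$. Define

$$\kappa(x)=\max\{|h_j|:j\in(V\cup\{0\})\setminus U\}.$$

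Let $\hat x$ minimize $L$, and let $\bar x$ minimize $L$ subject to $\kappa=0$. We will show that $\kappa(\hat x)$ reveals whether some $S$ is contained in $U$.

*Basic bounds.* The singleton events make both minimizers unique and positive. Stationarity in each free voxel, or each tied pair of voxels, shows that all their entries are at least 1. Stationarity under scaling shows that the entries of each sum to at most $N$. Whenever all entries of $x$ are at least $1/2$,

$$v^\top\nabla^2L(x)v=\sum_i\frac{\langle a_i,v\rangle^2}{\langle a_i,x\rangle^2}\le4N\|v\|_\infty^2. \tag{11}$$

*The gradient at $\bar x$.* Put $m_S=\sum_{j\in S\cup\{0\}}m_j$. The events of $S$ contribute

$$-\frac12\sum_{\sigma\in\{\pm1\}^{S\cup\{0\}}}\Big(1+\prod_j\sigma_j\Big)\log\Big(m_S+\sum_j\sigma_jh_j\Big)$$

to $L$. The part without the product is even in every $h_j$. Applying the fundamental theorem of calculus $k+1$ times shows that the other part is the oriented integral

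$$\frac{(-1)^{k+1}k!}2\int_{\prod_{j\in S\cup\{0\}}[-h_j,h_j]}\Big(m_S+\sum_j\xi_j\Big)^{-k-1}d\xi .$$

This vanishes when $h_0=0$. On the hyperplane $h_0=0$, therefore, $L$ is the sum of $-\sum_{j\in U}\log(m_j+h_j)$ and a function even in every $h_j$. Consequently, all partial derivatives of $L$ at $\bar x$ in the coordinates $(m,h)$ vanish, except possibly

$$\frac{\partial L}{\partial h_0}(\bar x)=(-1)^{k+1}k!\sum_{S\subseteq U}\int_{\prod_{j\in S}[-\bar h_j,\bar h_j]}\Big(\bar m_S+\sum_j\xi_j\Big)^{-k-1}d\xi. \tag{12}$$

The sum is over the input sets $S$ contained in $U$.

*If no $S$ is contained in $U$,* then $\nabla L(\bar x)=0$. Hence $\hat x=\bar x$ and $\kappa(\hat x)=0$.

*If some $S$ is contained in $U$,* fix $j\in U$ and vary only $h_j$, starting from $\bar x$. The derivative of $L$ is $-1/\bar m_j\le-1/N$ at $h_j=0$, and it is zero at $\bar h_j$. Convexity and (11) give $\bar h_j\ge1/(4N^2)$. All integrals in (12) are then positive, and

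$$\Big|\frac{\partial L}{\partial h_0}(\bar x)\Big|\ge(2N^2)^{-k}N^{-k-1}\ge N^{-5k}.$$

Move $h_0$ by $N^{-5k}/(4N)$ in the descent direction. By (11), $L(\bar x)-L(\hat x)\ge N^{-10k}/(8N)$.

On the other hand, setting $h_j=0$ in $\hat x$ for all $j\notin U$ gives a point with $\kappa=0$ and entries at least 1. By (11) again, $L(\bar x)-L(\hat x)\le2N\kappa(\hat x)^2$. Therefore

$$\kappa(\hat x)\ge N^{-5k}/(4N)\ge4N^{-6k}.$$

*Reading an approximate image.* Since $ac\ge16k^2$, the accuracy satisfies $\varepsilon=d^{-a}\le n^{-16k}\le N^{-14k}$. Let $x$ be the image that is read. Because $\nabla L(\hat x)=0$, the difference $L(x)-L(\hat x)$ is a sum of nonnegative Bregman divergences, one for each event. If $r$ is the ratio of corresponding entries of $x$ and $\hat x$, the singleton event at that voxel gives

$$\varepsilon\ge r-1-\log r\ge\tfrac14\min\{(r-1)^2,1\}.$$

Thus $\|x-\hat x\|_\infty\le2N\sqrt\varepsilon\le N^{-6k}$. Some $S$ is contained in $U$ if and only if $\kappa(x)>2N^{-6k}$.

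*Running time.* Take $c_0=1/(20\sqrt c)$. Then $d^{c_0\sqrt a}=O(n^{1/4})$. The supposed algorithm would decide the orthogonal vectors instance in time $O(Nd+N^{1.1}n^{1/4})=O(n^{1.46})$. This contradicts the choice of $c$. □

## 8. CONCLUDING REMARKS

For a fixed scanner, a near-maximum-likelihood image can be maintained under insertions and deletions at an amortized cost that grows only polylogarithmically with the number of events. The error is measured in the original negative log-likelihood, as asked in [1]. At accuracy $d^{-a}$, the best exponent of $d$ is $\Theta(\sqrt a)$ for large $a$, under the orthogonal vectors hypothesis.

Two questions remain. First, Theorem 3 says nothing about constant $\varepsilon$, where our bound is $\tilde O(d^{2.38})$. Can the $O(d^2)$ cost of recursive least squares be reached? Second, our proof needs the updates to be independent of the random signs. Do the same bounds hold when deletions depend on earlier outputs?

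We have not tested the algorithm numerically. Its logarithmic factors and its dependence on $d$ are too large for clinical image sizes as they stand.

## 9. REFERENCES

[1] Y.-H. Li, "Online positron emission tomography by online portfolio selection," in *Proc. ICASSP*, 2020.

[2] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Am. Stat. Assoc.*, vol. 80, pp. 8–20, 1985.

[3] C.-E. Tsai, H.-C. Cheng, and Y.-H. Li, "Fast minimization of expected logarithmic loss via stochastic dual averaging," in *Proc. AISTATS*, 2024, arXiv:2311.02557.

[4] T. M. Cover, "Universal portfolios," *Math. Finance*, vol. 1, pp. 1–29, 1991.

[5] "Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$," 2026, arXiv:2612.38058.

[6] S. Jiang, B. Peng, and O. Weinstein, "The complexity of dynamic least-squares regression," in *Proc. FOCS*, 2023.

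[7] I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher, "Efficient continual finite-sum minimization," in *Proc. ICLR*, 2024.

[8] A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh, "Remember what you want to forget: Algorithms for machine unlearning," in *Proc. NeurIPS*, 2021.

[9] H. Lee, O. Mangoubi, and N. K. Vishnoi, "Online sampling from log-concave distributions," in *Proc. NeurIPS*, 2019.

[10] H. C. Lie and A. Munteanu, "Data subsampling for Poisson regression with $p$th-root-link," in *Proc. NeurIPS*, 2024, arXiv:2410.22872.

[11] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[12] I. Abraham, D. Durfee, I. Koutis, S. Krinninger, and R. Peng, "On fully dynamic graph sparsifiers," in *Proc. FOCS*, 2016.

[13] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, pp. 301–358, 1980.

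[14] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

[15] R. Bardenet, A. Doucet, and C. Holmes, "On Markov chain Monte Carlo methods for tall data," *J. Mach. Learn. Res.*, vol. 18, 2017.

[16] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying generalized linear models," in *Proc. STOC*, 2024, arXiv:2311.18145.

[17] J. Alman, T. Chu, A. Schild, and Z. Song, "Algorithms and hardness for linear algebra on geometric graphs," in *Proc. FOCS*, 2020.

[18] A. Ben-Tal, T. Margalit, and A. Nemirovski, "The ordered subsets mirror descent optimization method with applications to tomography," *SIAM J. Optim.*, vol. 12, pp. 79–108, 2001.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, pp. 1–230, 2015.

[20] Y. T. Lee, Z. Song, and Q. Zhang, "Solving empirical risk minimization in the current matrix multiplication time," in *Proc. COLT*, 2019, arXiv:1905.04447.

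[21] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, vol. 348, pp. 357–365, 2005.
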